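# Remote estimation of stable Gauss–Markov sources over a fast collision channel: when is a reactive jammer harmless?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports a stable linear Gaussian process over a collision channel with slots of length $h$. A jammer senses the channel's occupancy and may block any slot. Transmitting costs $c$ and jamming costs $d$. We determine when the cost guaranteed in this dynamic zero-sum game tends to the unjammed optimum as $h\to0$. With feedback but no collision detection, this happens if and only if $d>c$. Adding collision detection lowers the threshold to $c/2$, which is exact whenever the unjammed optimum is below half of the source variance. With collision detection and a secret key, it happens if and only if $d/h\to\infty$, and feedback is unnecessary. In the last setting, for isotropic sources in $\mathbb R^m$ and $h,d\le1$, the excess cost has exact order $\min\{1,(h/d)^{2/(m+1)},hd^{-(m+1)/2}\}$. This order is attained by a time-hopping code with a linear estimator, and by a memoryless jammer that may block idle slots.

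## I. Introduction

Many cyber-physical systems save energy by transmitting only when the receiver's estimate has become poor. This makes each packet valuable, and it appears to make Denial-of-Service (DoS) attacks cheap. A *reactive* jammer listens to the channel and can destroy every packet while spending very little.

On a collision channel, however, a destroyed packet is distinguishable from silence. Zhang and Vasconcelos [1] observed that this leaves the sensor with a binary signaling channel, which the jammer may corrupt by blocking idle slots. They computed first-order equilibria of the resulting game for one measurement and one slot. Their work raises two questions. How much performance can the signaling channel guarantee when the source is a dynamical system? Must the jammer attack idle slots?

We answer both questions for stable sources and a channel that is fast compared with the source. With a secret key, the signaling channel asymptotically guarantees the entire unjammed performance, even if blocking a packet is almost free. The only requirement is that jamming *all the time* be expensive.

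### A. Related literature

The game of [1] was extended to vector measurements in [2]. Gupta et al. [3] studied a dynamic game with a fixed receiver and no jamming of idle slots. Li et al. [4] considered a game over transmission and attack schedules for Kalman filtering.

Without a jammer, threshold sampling goes back to Åström and Bernhardsson [5]. Its joint optimality with the estimator was proved by Lipsa and Martins [6] and Nayyar et al. [7], using the rearrangement method of Hajek et al. [8]. Our Lemma 6 is a quantitative form of that method. Nar and Başar [9] treated multidimensional Wiener processes. The information carried by transmission times was exploited by Guo and Kostina [10] and Khojasteh et al. [11].

Timing channels were proposed against reactive jammers by Xu et al. [12] and analyzed as a game by D'Oro et al. [13]; see also Di Pietro and Oligeri [14]. Gilbert et al. [15] used the fact that silence cannot be forged, and King et al. [16] compared the costs of communicating and of jamming. Our protocols borrow these ideas, and the attack in Theorem 2 is a symmetrization in the sense of arbitrarily varying channels [17]. The works [12]–[17] concern message delivery. Here we seek the optimal estimation cost over all causal policies.

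### B. Contributions

- For every stable source, we obtain the thresholds $c$ (no collision detection) and $c/2$ (collision detection, no key), both with feedback. The second is exact when the unjammed optimum is below half of the source variance.
- For every stable source, we prove that collision detection and a key make the jammer harmless if and only if $d/h\to\infty$. The converse requires jamming idle slots.
- For isotropic sources with a key, we find the value of the game up to constant factors in its excess over the unjammed optimum, with order-optimal policies for both players.

## II. System model

The source $X_t\in\mathbb R^m$ satisfies
$$dX_t=AX_t\,dt+\Sigma\,dW_t,\qquad X_0=0,$$
where $A$ is Hurwitz, $\Sigma\ne0$, and $W$ is a standard Brownian motion. Let $\sigma^2=\lim_t\mathbf E|X_t|^2$ and $G=\int_0^\infty\|e^{At}\|^2dt$.

Slot $k\ge1$ occurs at time $kh$. The sensor chooses $U_k\in\{0,1\}$ and a payload $S_k\in\mathbb R^m$. The jammer then chooses $J_k\in\{0,1\}$. The channel output is
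$$Y_k=\begin{cases}\mathsf B&\text{if }J_k=1,\\ S_k&\text{if }J_k=0,\ U_k=1,\\ \varnothing&\text{if }J_k=U_k=0.\end{cases}$$

The sensor's policy $\gamma$ may use the source path up to time $kh$, private randomness, and the feedback $Y_1,\dots,Y_{k-1}$. The estimator $\eta$ maps each output sequence causally to a locally square-integrable path $\hat X$. The jammer's policy $\varphi$ may use $U_1,\dots,U_k$ and private randomness. As in [1], the jammer cannot read payloads.

A *secret key* is an infinite sequence of fair bits known only to the sensor and the estimator. *Without collision detection*, the output $\mathsf B$ is replaced by $\varnothing$.

A coordinator chooses $(\gamma,\eta)$ to minimize, and the jammer chooses $\varphi$ to maximize,
$$\mathcal J=\limsup_{H\to\infty}\frac1H\,\mathbf E\Big[\int_0^H|X_t-\hat X_t|^2dt+\sum_{kh\le H}(cU_k-dJ_k)\Big],$$
where $c,d>0$. Define $\overline V=\inf_{\gamma,\eta}\sup_\varphi\mathcal J$ and $\underline V=\sup_\varphi\inf_{\gamma,\eta}\mathcal J$. The *unjammed optimum* $V_0$ is the infimum of $\mathcal J$ over all policies and all slot lengths when $J\equiv0$. Either player may remain silent, so
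$$V_0\le\underline V\le\overline V\le\sigma^2 .$$

**Definition 1.** The jammer is *harmless* along a sequence of pairs $(h,d)$ with $h\to0$ if $\overline V\to V_0$.

Throughout, $Z$ denotes a copy of $X$. The positive constants $C$ and $\kappa$ depend only on $(A,\Sigma,c)$ and may change from line to line.

**Lemma 1.** We have $0<V_0<\sigma^2$, and $V_0\to\sigma^2$ as $c\to\infty$.

*Proof.* Take $h=1$ and send $X_k$ if $\int_0^1|e^{At}X_k|^2dt>c$. On $[k,k+1)$, estimate $e^{A(t-k)}X_k$ after a transmission and $0$ otherwise. This policy costs less than $\sigma^2$.

For a centered Gaussian vector $\xi$, a fixed $y$, and an event $F$ of probability $p$,
$$\mathbf E[|\xi-y|^2;F^c]\ge(1-4\sqrt p)\,\mathbf E|\xi|^2 .$$
This is trivial for $p\ge1/16$. Otherwise the left side is at least $\mathbf E[|\xi|^2;F^c]-|\mathbf E[\xi;F]|^2/(1-p)$, and we use Cauchy–Schwarz and $\mathbf E|\xi|^4\le3(\mathbf E|\xi|^2)^2$.

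Divide time into intervals of length $H$. Given the past and the coordinator's randomness, the estimate in an interval is deterministic unless a transmission occurs. Jensen's inequality, with $\nu$ the transmission rate, gives
$$V_0\ge\inf_{\nu\ge0}\big\{c\nu+v_H(1-4\sqrt{H\nu})_+\big\},\qquad v_H=\frac1H\int_0^H\mathbf E|X_t|^2dt .$$
The bound is positive and tends to $v_H$ as $c\to\infty$. Finally, $v_H\to\sigma^2$. ∎

## III. Signaling protocols

We first reduce harmlessness to the transmission of labels from a finite set. A *frame* is a group of $n$ consecutive slots. At the start of frame $j$, the sensor holds a label $\ell_j\in\{0,\dots,M\}$ determined by the source path, where $0$ means that there is nothing to send. A protocol specifies the transmissions in each frame and a decoded label $\hat\ell_j$.

**Definition 2.** A protocol is *$K$-safe* if, for every such label sequence,
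$$\sup_{\varphi,\,i}\ \mathbf E\sum_{j\le i}\Big[\sum_{k\in\text{frame }j}(cU_k-dJ_k)+K\mathbf 1(\hat\ell_j\ne\ell_j)-c\mathbf 1(\ell_j\ne0)\Big]<\infty. \tag{1}$$

**Proposition 1 (Emulation).** Suppose that for all $M,K,\delta>0$, a $K$-safe protocol with $n=\lfloor\delta/h\rfloor$ exists eventually along the sequence $(h,d)$. Then the jammer is harmless.

*Proof.* Fix $\varepsilon>0$ and an unjammed policy, with some slot length $\tau$, whose cost is below $V_0+\varepsilon$. For a large multiple $H$ of $\tau$, its expected cost on $[0,H)$ is at most $(V_0+\varepsilon)H$, and $G\sigma^2\le\varepsilon H$. Fix a realization of its randomness that preserves this bound. Its transmissions are then functions of the source path.

Quantize the payloads by finite partitions increasing to the Borel $\sigma$-field. By martingale convergence and truncation, the estimate is an $L^2$ limit of bounded causal functions of the quantized outputs. We obtain a code with labels in $\{0,\dots,M\}$ at the times $k\tau$, an estimate bounded by some $b$, and cost at most $(V_0+2\varepsilon)H$. Set the estimate to zero on each interval $[k\tau,k\tau+\delta)$. For small $\delta$, this adds at most $\varepsilon H$.

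In block $i$, apply this code to $X_{iH+t}-e^{At}X_{iH}$, and convey each label in a frame inside its interval of length $\delta$. The omitted term $e^{At}X_{iH}$ is centered and independent of the coded process. With correct labels, it adds at most $G\sigma^2$.

On the event $F$ that some label in the block is wrong, the integrated error is at most $\Xi=\int_{iH}^{(i+1)H}(|X_t|+b)^2dt$. Moreover,
$$\mathbf E[\Xi;F]\le K\,\mathbf P(F)+\mathbf E[\Xi^2]/K .$$
Choose $K$ so that the last term is at most $\varepsilon H$ for all $i$. Summing over blocks and using (1) gives $\overline V\le V_0+5\varepsilon$. ∎

**Lemma 2.** With collision detection and a key, there is a $K$-safe protocol without feedback whenever $n\ge\max\{M,KM/d\}$.

*Proof.* In each frame, fresh key bits assign the labels $1,\dots,M$ to distinct, uniformly random *marked* slots. If its label is nonzero, the sensor transmits in the corresponding slot. The receiver decodes the first marked slot whose output is not $\varnothing$, and decodes $0$ if there is none.

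An error requires a jam in an idle marked slot. Condition on the source, the earlier frames, the jammer's randomness and the slot used by the sensor. These determine the jams in the frame, and each idle slot is marked with conditional probability at most $M/n$. Hence each term of (1) has nonpositive expectation. ∎

## IV. Jamming without a secret key

In this section $d$ is fixed.

**Theorem 1 (No collision detection).** If $d\le c$, then $\underline V=\overline V=\sigma^2$ for every $h$. If $d>c$, the jammer is harmless.

*Proof.* Let $d\le c$ and $J_k=U_k$. The receiver sees only $\varnothing$, and $cU_k-dJ_k\ge0$. Thus $\mathcal J\ge\sigma^2$.

If $d>c$, the sensor repeats a nonzero label until it is delivered. With $r$ blocked packets in a frame, the term in (1) is at most $-(d-c)r+K\mathbf 1(r=n)$. This is nonpositive for large $n$, so Proposition 1 applies. ∎

**Remark 1.** Collision detection does not help a sensor whose decisions are invariant under $X\mapsto-X$, such as a symmetric threshold policy. Under $J=U$ the receiver's conditional mean is zero, so the cost is again at least $\sigma^2$ when $d\le c$.

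**Theorem 2 (Collision detection, no key).** If $d>c/2$, the jammer is harmless. If $d\le c/2$, then for every $h$,
$$\overline V\ge\Big(1-\frac1{\lfloor c/d\rfloor}\Big)\sigma^2\ge\frac{\sigma^2}2 .$$
In particular, when $V_0<\sigma^2/2$, the jammer is harmless if and only if $d>c/2$.

*Proof.* We consider two cases.

*Case 1: $d\le c/2$.* Let $L=\lfloor c/d\rfloor$. Given $\gamma$, the jammer simulates $L-1$ independent copies of the source, each with a sensor that runs $\gamma$ with its own randomness. It jams whenever any of the $L$ sensors transmits. It therefore knows the output, which it feeds back to the simulated sensors.

The $L$ systems are exchangeable, and the output is invariant under their permutations. With $\bar X$ the average of the sources,
$$\mathbf E|X_t-\hat X_t|^2\ge\frac1L\sum_{i=1}^L\mathbf E|X^{(i)}_t-\bar X_t|^2=\Big(1-\frac1L\Big)\mathbf E|X_t|^2 .$$
Also $d\,\mathbf EJ_k\le dL\,\mathbf EU_k\le c\,\mathbf EU_k$, which proves the bound.

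*Case 2: $d>c/2$.* Label the slots of a frame cyclically by $0,\dots,M$. The receiver keeps a register, initially $0$, and each output $\mathsf B$ overwrites it with the label of that slot. The sensor transmits in a slot if that slot has label $\ell_j$ and the register differs from $\ell_j$. Both stop after $M+1$ consecutive outputs $\varnothing$, or at the end of the frame. The decoded label is the register.

Suppose that before stopping there are $r$ transmissions, all blocked, and $f$ jams of idle slots. Every transmission corrects the register, so $r\le f+\mathbf 1(\ell_j\ne0)$. The term in (1) is therefore at most
$$-(d-c/2)(r+f)+K\mathbf 1(\hat\ell_j\ne\ell_j).$$
A run of $M+1$ outputs $\varnothing$ certifies the register. An error thus forces $r+f\ge\lfloor n/(M+1)\rfloor$, and the term is nonpositive for large $n$.

Every packet carries the same privately drawn uniform random number. If one is ever delivered, its binary digits serve as a key, and Lemma 2 is used from the next frame on. The frame of the first delivery contributes at most $cn+K$. The protocol is $K$-safe, and Proposition 1 applies. ∎

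Periodic sampling shows that $V_0<\sigma^2/2$ for all sufficiently small $c$.

## V. Jamming in the presence of a secret key

From now on the coordinator has collision detection and a key.

**Theorem 3.** The jammer is harmless if and only if $d/h\to\infty$. Sufficiency holds without feedback. If $h\to0$ with $d/h$ bounded, a memoryless attack gives $\liminf\underline V>V_0$.

The converse rests on a conflict. To decode blocked packets accurately, the receiver must be ready to react in many slots, and a jam in any of them can imitate a transmission. We need the following definition.

**Definition 3.** A *cycle* is a pair $(T,y)$, where $T$ is a bounded stopping time of $Z$ and $y$ is a deterministic, locally square-integrable path. Its *excess* is
$$\mathcal E=\mathcal E(T,y)=c+\mathbf E\int_0^T\big(|Z_t-y_t|^2-V_0\big)dt .$$
We write $q_t=\mathbf P(T>t)$, $\mu_t=\mathbf E[Z_t\mid T>t]$, and $\|y\|_t$ for the norm in $L^2[0,t]$.

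**Lemma 3.** Every cycle satisfies $\mathcal E\ge0$ and $1-q_t\le(\mathcal E+V_0t)/c$. If $q_t\ge1/2$, then $\|y\|_t^2\le4\mathcal E+Ct^2$.

*Proof.* Suppose that $T$ takes positive values on a grid. Repeat the cycle on the innovation since the last transmission, sending the state each time. This unjammed policy costs $V_0+\mathcal E/\mathbf ET$, so $\mathcal E\ge0$. Dyadic approximation from above extends this to all $T$.

Conditionally on the past at a time $t<T$, the remainder is a cycle with path $y_{t+s}-e^{As}Z_t$. Its expected integral is thus at least $-c$. Hence $\mathcal E\ge c-V_0t-cq_t$.

Replacing $y$ by $\mu$ on $[0,t]$ lowers the excess by $\int_0^tq_s|y_s-\mu_s|^2ds$, so this integral is at most $\mathcal E$. Finally, $|\mu_s|^2\le\mathbf E|Z_s|^2/q_s\le Cs$. ∎

We use the attack of [1] independently in every slot. Let $\omega_k$ and $\zeta_k$ be independent Bernoulli variables with means $\alpha$ and $\beta$. The jammer sets $J_k=\omega_k$ if $U_k=0$, and $J_k=\zeta_k$ if $U_k=1$.

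Fix any policy of the coordinator and a horizon $H$. Let $\tau_0=0$, and let $\tau_i$ be the time of the $i$th transmission. Let $\mathcal G_i$ be generated by all of the coordinator's randomness and the history of $(X,\omega,\zeta)$ up to and including $\tau_i$.

On $\{\tau_i\le H\}$, condition on $\mathcal G_i$, renumber the slots from $\tau_i$, and put $Z_t=X_{\tau_i+t}-e^{At}X_{\tau_i}$. This process is independent of $\omega=(\omega_1,\omega_2,\dots)$. For $t\ge0$, let $e^{At}X_{\tau_i}+y_t(\omega)$ be the estimate that would result if all subsequent outputs were $\mathsf B$ where $\omega_k=1$ and $\varnothing$ elsewhere.

For fixed $\omega$, the time $T=(\tau_{i+1}\wedge H)-\tau_i$ and the path $y(\omega)$ form a cycle. Let $\mathcal E_i$ be its excess averaged over $\omega$, with $\mathcal E_i=0$ if $\tau_i>H$. If $\mathcal D_H$ is the expected integrated error and $\mathcal N_H$ the expected number of transmissions, then
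$$\mathcal D_H+c(\mathcal N_H+1)-V_0H=\sum_{i\ge0}\mathbf E\,\mathcal E_i . \tag{2}$$

**Lemma 4.** There is a constant $\kappa_1>0$ with the following property. Let $0<\Pi\le1$ and $\beta d\le\kappa_1\Pi$. Suppose that for all policies, $H$ and $i$,
$$\mathcal E_i+\mathbf E[\mathcal E_{i+1}\mid\mathcal G_i]\ge\Pi\quad\text{on }\{\tau_i\le H-3\}. \tag{3}$$
Then $\underline V\ge V_0+\kappa_1\Pi-\alpha d/h$.

*Proof.* By (2) and (3), $\mathcal D_H+(c-\Pi/2)\mathcal N_H\ge V_0H-O(1)$ as $H\to\infty$. By Lemma 1, some transmission cost $c'\ge c+1$ has unjammed optimum $V_0'>V_0$. Applying (2) and Lemma 3 with $c'$ gives $\mathcal D_H+c'\mathcal N_H\ge V_0'H-c'$.

Average the two inequalities, with weight $\theta=\Pi/(4c')\le1/4$ on the second:
$$\mathcal D_H+(c-\Pi/8)\mathcal N_H\ge\big(V_0+\theta(V_0'-V_0)\big)H-O(1).$$
The claim follows because the expected number of jams is at most $\beta\mathcal N_H+\alpha H/h$. ∎

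Fix $r>0$. By Lemma 3, for all sufficiently small $t_0\le1$, with $e_0=t_0^2$ and $b=Ct_0$,
$$\begin{aligned}\mathcal E\le e_0&\implies q_{3t_0}\ge\tfrac12\ \text{ and }\ \|y\|_{3t_0}\le b,\\ |x|\ge r&\implies\|e^{A\cdot}x\|_{t_0}\ge3b .\end{aligned} \tag{4}$$
Define $Q_\delta y=\delta^{-1}\int_0^\delta e^{-At}y_t\,dt$, so that $Q_\delta(e^{A\cdot}x)=x$. A list of points $(t_j,z_j)$ *captures* $(T,Z_T)$ if $T=t_j$ and $|Z_T-z_j|\le\varepsilon$ for some $j$.

**Proposition 2 (Forgery bound).** Assume (4). Let $e_1,e_2\in(0,e_0]$ and $\delta,\varepsilon,N,p>0$ be such that every cycle satisfies:

- (a) If $\mathcal E\le e_1$, then $|Q_\delta y|\le\varepsilon/2$.
- (b) If $\mathcal E\le e_2$, then for each list of at most $N$ points, with probability at least $p$ we have $T\le2t_0$, $|Z_T|\ge r$, and $(T,Z_T)$ is not captured.

Then (3) holds with $\Pi=\min\{p\beta e_1/4,\ e_2/16,\ \alpha Ne_0/16\}$.

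*Proof.* Condition on $\mathcal G_i$. Call a path *good* if $\|y\|_{t_0}\le b$ and $|Q_\delta y|\le\varepsilon/2$. A cycle whose path is not good has excess above $e_1$.

For $kh\le2t_0$, let $\omega^k$ be $\omega$ with its $k$th entry set to $1$. Define
$$y^{k,x}_t=y_{kh+t}(\omega^k)-e^{At}x,$$
$$\mathbb C_k=\big\{x:|x|\ge r,\ \mathbf P(y^{k,x}\text{ is good}\mid\omega_1,\dots,\omega_{k-1})>\tfrac12\big\}.$$
If the sensor transmits in slot $k$ with $Z_{kh}=x$ and is blocked, then $y^{k,x}$ is exactly the path of the next cycle.

Any two points of $\mathbb C_k$ give good paths for a common $\omega$. Applying $Q_\delta$ to the difference shows that $\mathbb C_k$ has diameter at most $\varepsilon$. Call slot $k$ *armed* if $\mathbb C_k$ is nonempty. This depends only on $\omega_1,\dots,\omega_{k-1}$.

Let $k^\star$ be the first armed slot with $\omega_k=1$. On $\{k^\star=k\}$ we have $\omega^k=\omega$. Pick $x\in\mathbb C_k$. With conditional probability above $1/2$, the path $y^{k,x}$ is good. In that case (4) gives $\|y(\omega)\|_{3t_0}\ge2b$, so the current cycle has excess above $e_0$. Thus
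$$\mathbf P(k^\star<\infty)\le2\mathcal E_i/e_0 .$$
On the other hand, $\mathbf P(k^\star<\infty)=\alpha\,\mathbf E\,\#\{\text{armed }k\le k^\star\}$. Markov's inequality yields
$$\mathbf P(\text{more than }N\text{ slots are armed})\le\frac{2\mathcal E_i}{e_0}\Big(1+\frac1{\alpha N}\Big).$$

We may assume $\mathcal E_i<\min\{e_2,\alpha Ne_0\}/16$. Then, with probability at least $1/2$ over $\omega$, at most $N$ slots are armed and the excess is at most $e_2$. For each such $\omega$, apply (b) to a list with one point from each nonempty $\{kh\}\times\mathbb C_k$.

With probability at least $p/2$, the sensor therefore transmits in a slot $k\le2t_0/h$ with $|Z_{kh}|\ge r$ and $Z_{kh}\notin\mathbb C_k$. Independently, the packet is blocked with probability $\beta$. When both occur, $\mathcal E_{i+1}\ge e_1/2$. ∎

*Proof of Theorem 3.* If $d/h\to\infty$, apply Lemma 2 and Proposition 1.

For the converse, take $r=\sqrt{V_0}/4$ and a small $t_0$. Lemma 3 gives $|Q_\delta y|^2\le C(\mathcal E/\delta+\delta)$ when $\delta\le t_0$ and $\mathcal E\le e_0$. So (a) holds for $\varepsilon\le1$ with $\delta=\kappa\varepsilon^2$ and $e_1=\delta^2$. We verify (b) in three steps, assuming $\mathcal E\le e_0$.

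*Small innovations are rarely sent early.* On $F=\{T\le2t_0,\ |Z_T|<r\}$, postpone $T$ by $t_0$. The conditional expectation of the added error is at most $4r^2t_0+Ct_0^2\le V_0t_0/2$. The new excess is nonnegative, so $\mathbf P(F)\le2\mathcal E/(V_0t_0)$.

*Early transmissions do occur.* Let $c_1=c+V_0t_0$. Choose a constant $L$ so large that, given any value of $Z_{t_0}$ of norm at least $L$, we have $\int_{t_0}^{2t_0}|Z_t-y_t|^2dt\ge8c_1$ with probability at least $1/2$. This choice is uniform in $y$ by (4). Let $p'=\mathbf P(|Z_{t_0}|\ge L)>0$.

Compare $T$ with the rule that also stops at $t_0$ if $|Z_{t_0}|\ge L$. That rule has nonnegative excess, and the integral after $2t_0$ has conditional mean at least $-c$. Therefore
$$\mathcal E\ge8c_1\big(p'/2-\mathbf P(T\le2t_0)\big)-c_1p' .$$
If $\mathcal E\le c_1p'$, then $\mathbf P(T\le2t_0)\ge p'/4$. Combining the two steps, there is a constant $e_2\le e_0$ such that $\mathcal E\le e_2$ implies $\mathbf P(T\le2t_0,\ |Z_T|\ge r)\ge p'/8$.

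*One point captures little.* If $s^2$ is the largest eigenvalue of the covariance of $Z_t$, then
$$\mathbf P(|Z_t-z|\le\varepsilon,\ |Z_t|\ge r)\le\min\{\varepsilon/s,\ ms^2/r^2\}\le C\varepsilon^{2/3}.$$
Thus (b) holds with $p=p'/16$ and $N=\kappa\varepsilon^{-2/3}$.

Take $\beta=1$ and $\alpha=\varepsilon^{14/3}$. Proposition 2 and Lemma 4 give
$$\underline V\ge V_0+\varepsilon^4\big(\kappa-\varepsilon^{2/3}d/h\big)\qquad\text{whenever }d\le\kappa\varepsilon^4 .$$
Along any subsequence with $d/h$ bounded we have $d\to0$. A fixed small $\varepsilon$ then gives $\liminf\underline V>V_0$. ∎

**Remark 2.** If the jammer may block only busy slots, the protocol of Lemma 2 never errs, even with a public assignment of slots. Such a jammer is harmless without a key, however small $d$ is. Jamming idle slots, observed numerically in [1], is thus necessary for any lasting damage on a fast channel with collision detection.

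## VI. The price of jamming

We now find the order of $\overline V-V_0$ and $\underline V-V_0$ for isotropic sources.

### A. A time-hopping code

The following code works for every stable source and uses no feedback. Let $\mathbb D=-\mathbb D$ be a bounded Borel set containing $0$. Let $\mathsf Q$ be an odd quantizer on its complement, with $2M$ distinct values $\pm z_1,\dots,\pm z_M$ of norm at most $R$. Choose an integer $n\ge\max\{2,4GR^2/d\}$ and put $\tau=Mnh$.

At each time $j\tau$, the sensor computes the innovation $X_{j\tau}-e^{A(j\tau-s)}X_s$, where $s$ is the last trigger time (initially $0$). It triggers if the innovation is outside $\mathbb D$. Let $\xi_j$ be the innovation if it triggers, and $0$ otherwise.

Split the slots in $(j\tau,(j+1)\tau]$ into $M$ groups of $n$. In each group, fresh key bits mark two distinct uniformly random slots $s^+$ and $s^-$. If the sensor triggered and $\mathsf Q(\xi_j)=\pm z_l$, it sends $\xi_j$ in slot $s^\pm$ of group $l$.

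If a packet arrives in group $l$, the receiver sets $\hat\xi_{j,l}$ to its payload. Otherwise it sets
$$\hat\xi_{j,l}=z_l\big(\mathbf 1(Y_{s^+}=\mathsf B)-\mathbf 1(Y_{s^-}=\mathsf B)\big).$$
The estimate is
$$\hat X_t=\sum_{(j+1)\tau\le t}\ \sum_{l=1}^M e^{A(t-j\tau)}\hat\xi_{j,l}.$$

**Proposition 3.** Let $T$ be the first multiple of $\tau$ with $Z_T\notin\mathbb D$. Against every jammer,
$$\mathcal J\le\frac1{\mathbf ET}\,\mathbf E\Big[c+\int_0^T|Z_t|^2dt+\int_0^\tau|e^{At}Z_T|^2dt+\big(2G|Z_T-\mathsf Q(Z_T)|^2-d\big)_+\Big].$$

*Proof.* Let $\xi_{j,l}=\xi_j$ if the sensor uses group $(j,l)$, and $0$ otherwise. Put $\rho_{j,l}=\xi_{j,l}-\hat\xi_{j,l}$. With $i=\lfloor t/\tau\rfloor$ and $\tilde Z_t$ the innovation since the last trigger,
$$X_t-\hat X_t=\tilde Z_t+\sum_le^{A(t-i\tau)}\xi_{i,l}+\sum_{j<i}\sum_le^{A(t-j\tau)}\rho_{j,l}. \tag{5}$$

Fix $(j,l)$. Swap the two marks of that group. If the sensor uses the group, also reverse the sign of the noise between the previous trigger and $j\tau$. This map preserves the probability law and the whole sequence $U$, hence also $J$. It negates the term of (5) indexed by $(j,l)$ and fixes the others. All terms of (5) are therefore orthogonal, and $\rho_{j,l}$ contributes at most $G\,\mathbf E|\rho_{j,l}|^2$ to the integrated error.

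Say that a group is *hit* if one of its idle marked slots is jammed. Then
$$|\rho_{j,l}|^2\le2|\xi_j-\mathsf Q(\xi_j)|^2\,\mathbf 1(\text{packet in }(j,l)\text{ blocked})+2R^2\,\mathbf 1((j,l)\text{ is hit}).$$
Given the source, $U$ and $J$, each idle slot is marked with probability at most $2/n$. In this bound, each jam of an idle slot thus adds at most $4GR^2/n\le d$ in expectation, which its cost offsets. Blocking a packet gains at most $(2G|\xi_j-\mathsf Q(\xi_j)|^2-d)_+$.

Since $\mathbb D$ is bounded, $T$ has geometric tails. The renewal-reward theorem completes the proof. ∎

### B. Isotropic sources

Let $A=-aI$ with $a>0$, and $\Sigma=I$. The generator is $\mathcal L=\frac12\nabla\cdot\nabla-ax\cdot\nabla$. For $0<\lambda<\sigma^2=m/(2a)$, define
$$f(r)=2r^{1-m}e^{ar^2}\int_0^r(\lambda-s^2)s^{m-1}e^{-as^2}ds .$$
This function has a unique positive zero $R$, which is simple and exceeds $\sqrt\lambda$. Put $u(x)=\int_{|x|}^Rf(r)\,dr$ for $|x|<R$, and $u(x)=0$ otherwise.

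As $\lambda\uparrow\sigma^2$ we have $f(r)\uparrow r/a$, so $u(0)$ increases continuously from $0$ to $\infty$ with $\lambda$. Fix $\lambda$ by $u(0)=c$. Then $u$ is radially nonincreasing, has a Lipschitz gradient, and satisfies
$$\mathcal Lu=(|x|^2-\lambda)\mathbf 1(|x|<R)\ \text{ a.e.},\qquad u(x)\ge\kappa(R-|x|)_+^2 .$$
For a stopping time $T$, define the nondecreasing function
$$\Delta_t=\mathbf E[u(Z_T);T\le t]+\mathbf E\int_0^{T\wedge t}(|Z_s|^2-\lambda)\mathbf 1(|Z_s|\ge R)\,ds .$$
Dynkin's formula, extended to $u$ by mollification, gives
$$\Delta_t=c-\mathbf E[u(Z_t);T>t]+\mathbf E\int_0^{T\wedge t}(|Z_s|^2-\lambda)\,ds . \tag{6}$$

**Lemma 5.** Let $\tau\le1$, and let $T$ be the first multiple of $\tau$ with $|Z_T|\ge R$. Then $\mathbf ET\ge\kappa$,
$$\mathbf E(|Z_T|-R)^2\le C\tau,\qquad c+\mathbf E\int_0^T(|Z_t|^2-\lambda)\,dt\le C\tau .$$

*Proof.* The time $T$ is at least the exit time of the ball, so $\mathbf ET\ge\kappa$. Call a sampling interval in $[0,T]$ *critical* if $|Z|$ reaches $R$ in it. Starting from the sphere, the component of $Z$ in the initial direction after time $s\le1$ is Gaussian with mean $Re^{-as}$ and variance $(1-e^{-2as})/(2a)$. It is at least $R$ with probability at least $\kappa$. Hence the expected number of critical intervals is at most $1/\kappa$.

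After the first visit to the sphere in such an interval, the expected squared maximal displacement within it is at most $C\tau$. This bounds both the overshoot and $\Delta_\infty$ by $C\tau$. Let $t\to\infty$ in (6). ∎

Let $g^\downarrow$ denote the symmetric decreasing rearrangement of $g$. For nonnegative functions vanishing at infinity, we use three facts [18, Ch. 3]:

- the Hardy–Littlewood inequality, $\int g_1g_2\le\int g_1^\downarrow g_2^\downarrow$;
- the Riesz inequality, $\int g_1(g_2*g_3)\le\int g_1^\downarrow(g_2^\downarrow*g_3^\downarrow)$;
- rearrangement is a contraction in $L^1$.

**Lemma 6 (Stability of the threshold policy).** We have $V_0=\lambda$. For a sufficiently small constant $t_0$, every cycle with $\mathcal E\le t_0^2$ satisfies
$$\|y\|_{3t_0}^2+\Delta_{2t_0}\le C\mathcal E .$$

*Proof.* Let $\pi_t$ be the subprobability density of $Z_t$ on $\{T>t\}$. Define
$$D_t(z)=\int|x-z|^2\pi_t-\int|x|^2\pi_t^\downarrow\ \ge0,$$
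$$\Gamma(t)=c-\int u\,\pi_t^\downarrow+\int_0^t\!\!\int(|x|^2-\lambda)\,\pi_s^\downarrow\,dx\,ds .$$

*Step 1: the value.* Let $P_\delta$ be the semigroup of $Z$. Its adjoint is a dilation followed by a Gaussian convolution, and $\pi_{s+\delta}\le P_\delta^*\pi_s$. The Riesz inequality, applied level by level of $u$, gives $\int u\,\pi_{s+\delta}^\downarrow\le\int(P_\delta u)\,\pi_s^\downarrow$. Since $\mathcal Lu\le|x|^2-\lambda$,
$$P_\delta u\le u+\delta(|x|^2-\lambda)+m\delta^2/2 .$$
Integrate in $s$ over an interval, divide by $\delta$, and let $\delta\to0$, using the right-continuity of $\pi_s$ in $L^1$. This shows that $\Gamma$ is nondecreasing. It is nonnegative because $u\le c$. Consequently,
$$c+\mathbf E\int_0^T(|Z_t-y_t|^2-\lambda)\,dt=\Gamma(\infty)+\int_0^\infty D_t(y_t)\,dt\ \ge0 . \tag{7}$$
The decomposition (2), with $\alpha=\beta=0$ and $\lambda$ in place of $V_0$, gives $V_0\ge\lambda$. Lemma 5 gives $V_0\le\lambda$. The left side of (7) is thus $\mathcal E$.

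*Step 2: radial test functions.* Let $\psi$ be radially nonincreasing and compactly supported, with a Lipschitz gradient. Put
$$F(z)=\int\psi\,\pi_t^\downarrow-\int\psi(x-z)\,\pi_t .$$
Hardy–Littlewood gives $F\ge0$. Its reversed form, applied to the radially nondecreasing function $\psi+C|x|^2$, gives $F(z)\le CD_t(z)$. A nonnegative function with a Lipschitz gradient satisfies $|\nabla F|^2\le CF$. Hence
$$\Big|\int\nabla\psi(x-z)\,\pi_t\Big|^2\le CD_t(z). \tag{8}$$
By taking differences, (8) holds for each smooth, radial, compactly supported $\psi$, with $C$ depending on $\psi$. The bound on $F(0)$ for $\psi=u$, together with (6) and $\Gamma(t)\le\mathcal E$, gives
$$\Delta_t\le\mathcal E+CD_t(0)+\int_0^tD_s(0)\,ds . \tag{9}$$

*Step 3: the center cannot drift.* Fix a smooth radial $\psi$ supported in $\{|x|\le R/2\}$ and equal to $|x|^2/2$ for $|x|\le R/4$. Let $g_t=\int\nabla\psi\,\pi_t$. Until the last sentence of the proof, constants do not depend on $t_0$.

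For $t\le3t_0$, Lemma 3 gives $1-q_t\le Ct_0$, and $|\mu_t|^2\le Ct_0$. For small $t_0$, the Hessian of $\psi(\cdot-z)$ integrated against $\pi_t$ is therefore at least $I/2$ for all $|z|\le|\mu_t|$. Comparing $z=0$ with $z=\mu_t$ and using (8),
$$|\mu_t|\le2|g_t|+C\sqrt{D_t(\mu_t)} .$$
Since $D_t(z)=D_t(\mu_t)+q_t|z-\mu_t|^2$, it follows that
$$D_t(0)+|y_t|^2\le C\big(D_t(y_t)+|g_t|^2\big). \tag{10}$$

Next, $\mathcal L\nabla\psi=\nabla(\mathcal L\psi+a\psi)$, so Dynkin's formula gives
$$g_t=\int_0^t\!\!\int\nabla(\mathcal L\psi+a\psi)\,\pi_s\,dx\,ds-\mathbf E[\nabla\psi(Z_T);T\le t].$$
Use (8) on the first term and $|\nabla\psi|^2\le Cu$ on the second. By Cauchy–Schwarz and (9),
$$|g_t|^2\le Ct\int_0^tD_s(0)\,ds+C(1-q_t)\Delta_t\le Ct_0\Big(\mathcal E+D_t(0)+\int_0^tD_s(0)\,ds\Big).$$
Insert this in (10) and integrate over $[0,3t_0]$. For small $t_0$, the terms in $D_t(0)$, which are finite, are absorbed on the left. By (7),
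$$\int_0^{3t_0}\big(D_t(0)+|y_t|^2\big)dt\le C\mathcal E .$$
Averaging (9) over $[2t_0,3t_0]$ now bounds $\Delta_{2t_0}$. ∎

Fix $t_0$ so that Lemma 6 holds and (4) holds with $r=R/2$.

**Lemma 7.** There are constants $p,\varepsilon_0>0$ such that, for $0<w\le\varepsilon\le\varepsilon_0$, condition (b) holds with $e_2=\kappa w^2$ and $N=\kappa w^{-2}\varepsilon^{1-m}$. The event in (b) may also be required to satisfy $|Z_T|\le2R$.

*Proof.* By Lemma 6, we may assume $\Delta_{2t_0}\le w^2$. Let $T^\star$ be the exit time of the ball of radius $R$. Put $4p=\mathbf P(T^\star\le t_0)$ and $\theta=T\wedge T^\star$. Markov's inequality gives a constant $L_1$ such that, outside an event of probability at most $p$:

- if $\theta\le t_0$, then $|Z_\theta|\ge R-L_1w$;
- $Z$ spends at most $L_1w^2$ time outside the ball before $T\wedge2t_0$.

As $w\to0$, the process $w^{-1}(Z_{\theta+w^2s}-Z_\theta)$ converges to a Brownian motion, uniformly over $|Z_\theta|\le R$. So there is a constant $L$ such that, for small $w$ and outside an event of probability at most $p$, two properties hold on $0\le s\le L$. The process has norm at most $L/2$. Its component along $Z_\theta$ exceeds $L_1$ for more than $L_1$ units of time.

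On the remaining part of $\{T^\star\le t_0\}$, which has probability at least $2p$, both $T$ and $T^\star$ lie in $[\theta,\theta+Lw^2]$, and $|Z_T-Z_{T^\star}|\le Lw$. For small $\varepsilon_0$, this implies $T\le2t_0$ and $R/2\le|Z_T|\le2R$. On this event, capture by $(t_j,z_j)$ requires
$$|T^\star-t_j|\le Lw^2,\qquad|Z_{T^\star}-z_j|\le(L+1)\varepsilon .$$

The density of $T^\star$ is bounded, by interior estimates for the backward equation solved by $\mathbf P_x(T^\star\le t)$. By rotational invariance, $Z_{T^\star}$ is uniform on the sphere and independent of $T^\star$. Each point therefore captures probability at most $Cw^2\varepsilon^{m-1}$, and $N$ points capture at most $p$. ∎

**Theorem 4 (Price of jamming).** Let $A=-aI$ and $\Sigma=I$, with collision detection and a key. For all $h,d\in(0,1]$,
$$\kappa\Psi\le\underline V-V_0\le\overline V-V_0\le C\Psi,\qquad\Psi=\min\Big\{1,\Big(\frac hd\Big)^{\frac2{m+1}},\frac h{d^{(m+1)/2}}\Big\}.$$
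The upper bound needs no feedback. The lower bound is attained by a memoryless jammer.

*Proof.* *Upper bound.* Let $\mathbb D$ be the open ball of radius $R$. For $\varepsilon\le1$, let $\mathsf Q$ be an odd nearest-point map onto a symmetric $\varepsilon$-net of the sphere. We can take $M\le C\varepsilon^{1-m}$ and $n\le C/d$, so $\tau\le Ch\varepsilon^{1-m}/d$. Since $|Z_T-\mathsf Q(Z_T)|\le|Z_T|-R+\varepsilon$, Proposition 3 and Lemma 5 give
$$\overline V-V_0\le Ch\varepsilon^{1-m}/d+C(4G\varepsilon^2-d)_+ .$$
If $\tau>1$, the same bound follows from $\overline V\le\sigma^2$.

The choice $\varepsilon^2=d\min\{1,1/(4G)\}$ gives the third term of $\Psi$. When $h\le d$, the choice $\varepsilon^{m+1}=h/d$ gives the second. Never transmitting gives the first.

*Lower bound.* Let $w\le\varepsilon\le\varepsilon_0\le1$. Lemma 6 gives (a) with $\delta=t_0$ and $e_1=\kappa\varepsilon^2$, and Lemma 7 gives (b). Choose
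$$\alpha=w^4\varepsilon^{m-1},\qquad\beta=w^2/\varepsilon^2 .$$
Proposition 2 then gives (3) with $\Pi=\kappa w^2$. By Lemma 4, there is a constant $\kappa_2$ such that $\underline V\ge V_0+\kappa_2w^2/2$ whenever
$$d\le\kappa_2\varepsilon^2,\qquad w^2\varepsilon^{m-1}\le\kappa_2h/(2d).$$
If $d\le\kappa_2\varepsilon_0^2$, these conditions hold for $w^2=\kappa\Psi$ with $\kappa$ small, and $\varepsilon^2=\max\{w^2,d/\kappa_2\}$.

If $d>\kappa_2\varepsilon_0^2$, then $\Psi\le Ch$, and we take $\alpha=\beta=0$. List every slot time up to $2t_0$ paired with every point of an $\varepsilon_0$-net of $\{|x|\le2R\}$. This list has at most $C/h$ points and captures every transmission with $T\le2t_0$ and $|Z_T|\le2R$. Lemma 7, with $\varepsilon=\varepsilon_0$ and $w^2=\kappa h$, forces $\mathcal E_i\ge\kappa h$ on $\{\tau_i\le H-3\}$. Lemma 4 gives $\underline V\ge V_0+\kappa h$. ∎

**Example 1.** Let $m=1$, $a=1/2$, $c=1$ and $d=0.1$, so that $\sigma^2=1$. Without collision detection, the value is $1$, the cost of never transmitting. With collision detection but no key, no policy guarantees less than $0.9$, however fast the channel. With a key, both values are $V_0+\Theta(h)$. This order is attained by the code of Proposition 3 with $M=1$, $z_1=R$ and $n=\max\{2,\lceil40R^2\rceil\}$, which uses one secret slot for each sign of the innovation.

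## VII. Conclusions and future work

For stable Gauss–Markov sources on a fast channel, we have measured what the signaling channel of [1] is worth. With feedback, it lowers the jamming cost that makes an attack harmless from $c$ to $c/2$. With a key, the jammer is harmless exactly when the cost $d/h$ of continuous jamming diverges, and for isotropic sources we have found the order of the remaining loss.

Several questions remain open. We have not determined the keyless value for $d\le c/2$, or the keyless threshold when $V_0\ge\sigma^2/2$. The constants in Theorem 4, and its exponents for anisotropic sources, are also unknown. Finally, it would be useful to account for errors in collision detection and for several sensors sharing the channel.
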